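# An obstruction to globally identifiable rational reparametrizations of linear compartmental models with positive rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every linear ODE model can be reparametrized so that its parameters are globally identifiable from the input-output equations. In a compartmental model the rates are positive, so a replacement model must also specify which values of its parameters are allowed. We prove that rational formulas and linear constraints cannot always do this. Consider the $n$-compartment model with all flows and leaks and one output compartment, with either no input ($n\ge43$) or an input in that compartment ($n\ge44$). No finite family of rational models, with parameters ranging over polyhedra, produces almost every input-output equation of this model exactly once and almost no others. The same holds for phase-type distributions and for characteristic polynomials of nonnegative matrices, in every order at least 43. The proof uses a parity invariant, which detects a curve of genus one in the boundary of the set of feasible equations.

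## I. Introduction

An ODE model is globally identifiable if ideal input-output data determine its parameters uniquely, for almost all parameter values. If it is not, one looks for an equivalent model that is. Meshkat, Ovchinnikov and Scanlon proved that every linear model has a reparametrization that is globally identifiable from its input-output (IO) equations [1, Theorem 2]. They gave explicit formulas for classes of compartmental models [1, Theorems 3–5]. Their reason for requiring global rather than local identifiability is that several solutions may lie in the physically meaningful range.

Their construction leaves open what that range becomes. The original rates range over a positive orthant, while the new parameters range over a complicated semialgebraic set. If this restriction is ignored, the new model admits behaviors that no positive rates can produce. One would like new parameters subject only to simple constraints, such as positivity, bounds or ordering. Meshkat and Sullivant, who asked which linear models have a rational identifiable reparametrization, make equality of the two sets of behaviors part of their definition [2, Question 1.1 and Definition 2.9]. We study the globally identifiable version of their question, and we allow the model to be split into finitely many cases.

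Several important classes have reparametrizations of this kind. Balanced canonical forms provide them for stable systems [3], and Cumani's form provides them for acyclic phase-type distributions [4]. A canonical representation is also known for all phase-type distributions of order three [5].

We prove that the general compartmental model has none once it has at least 44 compartments, even with a single input and output (Theorem 1). No bound is placed on the number of cases or on the degrees of the formulas. The new models may be nonlinear and may have any number of states.

The earlier negative results known to us are of a different kind. Those in [2], [6] concern scaling reparametrizations. The example in [7, Section IV.A] is nonlinear, and its obstruction cannot occur for linear models, by [1]. The topological obstructions in [8] concern canonical forms that are continuous everywhere, and they disappear if sets of measure zero are ignored.

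Our proof draws on several existing ideas. Counting orderings compatible with a valuation is a standard method in real algebraic geometry [9]. Boundary curves of positive genus are also an obstacle in the theory of positive geometries [10]. Cycle expansions of characteristic polynomials whose first coefficients vanish were applied to the nonnegative inverse eigenvalue problem in [11].

Section II states the problem, and Section III collects the background. Section IV contains the theorem and its proof. Section V discusses the hypotheses through examples, and Section VI treats phase-type distributions and nonnegative matrices.

## II. Problem statement

The *complete compartmental matrix* $A=(a_{ij})$ of size $n$ has rates $a_{ij}>0$ for $i\ne j$, leaks $a_{0j}>0$, and diagonal entries $a_{jj}=-a_{0j}-\sum_{i\ne j}a_{ij}$. We consider the models

$$
\Sigma_n^0:\ \begin{cases}\bar x'=A\bar x,\\ y=x_1,\end{cases}
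\qquad\qquad
\Sigma_n^1:\ \begin{cases}\bar x'=A\bar x+e_1u,\\ y=x_1.\end{cases}
$$

Write $\chi_A(s)=\det(sI-A)$, and let $A_1$ be $A$ without its first row and column. For generic rates, the IO-equations are, respectively,

$$
\chi_A(\tfrac{d}{dt})\,y=0,\qquad \chi_A(\tfrac{d}{dt})\,y=\chi_{A_1}(\tfrac{d}{dt})\,u; \tag{1}
$$

see [1, Theorem 3] and [2, Theorem 2.2]. As the rates and leaks run over all positive values, the non-leading coefficients in (1) fill out the *feasible sets*

$$
\Omega_n^0\subset\mathbb R^n,\qquad \Omega_n^1\subset\mathbb R^{2n-1}.
$$

If a rational ODE model with parameters $\bar\theta$ has an IO-equation of the form (1), then its coefficients are rational functions of $\bar\theta$. This is the only property of a reparametrized model that we use.

**Definition 1.** A *polyhedron* is a subset of some $\mathbb R^m$ given by finitely many real linear equations and strict or non-strict linear inequalities. A *chart* consists of a polyhedron $\Theta\subset\mathbb R^m$ and a rational map $\gamma:\mathbb R^m\dashrightarrow\mathbb R^d$ with real coefficients.

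**Definition 2.** A *canonical family* for $\Omega\subset\mathbb R^d$ is a finite list of charts $(\Theta_i,\gamma_i)$ such that, for almost every $\bar c\in\mathbb R^d$,

$$
\#\{(i,\bar\theta):\bar\theta\in\Theta_i,\ \gamma_i(\bar\theta)=\bar c\}=
\begin{cases}1,&\bar c\in\Omega,\\0,&\bar c\notin\Omega.\end{cases} \tag{2}
$$

Thus, up to measure zero, the new models have exactly the feasible behaviors, and the data determine both the case $i$ and the parameters $\bar\theta$. The problem is whether $\Omega_n^0$ and $\Omega_n^1$ have canonical families.

## III. Definitions and notation

For items 1–4, see [12, Chapters 1, 2, 5 and 10] and [13, Section 2.2].

1. A semialgebraic set $S\subset\mathbb R^d$ has an extension $S(R)$ to every real closed field $R\supset\mathbb R$, defined by the same formula. First-order statements transfer between a real closed field and its real closed extensions.

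2. Let $K=\mathbb R(c_1,\dots,c_d)$, and let $P$ be an ordering of $K$ with real closure $R$. We say that $P$ *lies in* $S$ if $(c_1,\dots,c_d)\in S(R)$. No ordering lies in a set of dimension less than $d$. Since $\dim(\overline S\setminus S)<d$, we obtain the *density principle*: if $S\subset S'\subset\overline S$ are semialgebraic, then the same orderings lie in $S$ and in $S'$.

3. A *flag* of $K$ is a valuation $\nu$, trivial on $\mathbb R$, with residue field $\mathbb R$ and value group the lexicographically ordered $\mathbb Z^d$. Its *strata* are the residue fields of its coarsenings. Let $\mathcal O(\nu)$ be the set of orderings for which the valuation ring is the convex hull of $\mathbb R$. By the Baer–Krull theorem, $\operatorname{Hom}(\mathbb Z^d,\{\pm1\})$ acts simply transitively on $\mathcal O(\nu)$: a character $\psi$ multiplies the sign of $f$ by $\psi(\nu(f))$.

   We call $\nu$ *odd for* $S$ if an odd number of the orderings in $\mathcal O(\nu)$ lie in $S$.

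4. Let $\nu_0$ be a flag of $K_0$, and let $K=K_0(z_1,\dots,z_m)$ be purely transcendental over $K_0$. The inclusion $K\subset K_0((z_m))\cdots((z_1))$ extends $\nu_0$ to a flag $\nu$, which we denote by
$$z_1\ll\dots\ll z_m\ll K_0.$$
   The strata of $\nu_0$ are strata of $\nu$. An ordering in $\mathcal O(\nu)$ amounts to an ordering in $\mathcal O(\nu_0)$ and arbitrary signs for the $z_i$. In it, $z_1,\dots,z_i$ are infinitesimal over $K'=K_0(z_{i+1},\dots,z_m)$.

   Let $R'\subset R$ be the real closures of $K'\subset K$. Every element of $R$ bounded in absolute value by an element of $K'$ is infinitely close to a unique element of $R'$. This gives an order-preserving ring homomorphism on the bounded elements. We call applying it *sending $z_1,\dots,z_i$ to zero*.

5. For an $n\times n$ matrix $A$ and a nonempty $C\subset\{1,\dots,n\}$, let the *weight* $w_C$ be the sum, over the directed cycles with vertex set $C$, of the products of the entries along the cycle. In particular, $w_{\{i\}}=a_{ii}$. Expanding the determinant gives
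$$
\det(I-zA)=\sum_{\{C_1,\dots,C_r\}}\ \prod_{i=1}^r\bigl(-w_{C_i}z^{|C_i|}\bigr), \tag{3}
$$
   where the sum is over all families of pairwise disjoint sets, including the empty family.

6. A matrix is *Metzler* if its off-diagonal entries are nonnegative, and *Hurwitz* if its eigenvalues have negative real parts. A Metzler matrix with negative column sums is Hurwitz. If $S$ is Metzler and Hurwitz, then $-S^{-1}$ is nonnegative [14, Chapter 6].

7. For a polynomial or power series $F(z)$, we write $F_j$ for the coefficient of $z^j$. Inequalities between polynomials are coefficientwise.

## IV. Main result

The argument has four **steps**, carried out in Subsections A–D:

1. Show that a canonical family forces every stratum of an odd flag to embed in a field of rational functions.
2. Construct a flag in two variables with a stratum of genus one.
3. Extend it to an odd flag for characteristic polynomials of Metzler matrices.
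4. Pass from these polynomials to the feasible sets.

**Theorem 1.** *The set $\Omega_n^0$ has no canonical family for any $n\ge43$. The set $\Omega_n^1$ has no canonical family for any $n\ge44$.*

### A. A parity obstruction

**Proposition 1.** *Suppose that a semialgebraic set $\Omega\subset\mathbb R^d$ has a canonical family, and let $\nu$ be a flag that is odd for $\Omega$. Then every stratum of $\nu$ embeds over $\mathbb R$ in a purely transcendental extension of $\mathbb R$.*

*Proof.* **Reduction to orthants.** Cut each polyhedron according to the signs of the coordinates. On each piece, $\bar\theta\mapsto\bar\theta/(1+\sum|\theta_j|)$ is a projective transformation onto a bounded polyhedron. The latter is a finite disjoint union of relatively open simplices. The open simplex with vertices $p_0,\dots,p_m$ is the bijective image of $\mathbb R_{>0}^m$ under

$$\bar\theta\mapsto\frac{p_0+\sum\theta_jp_j}{1+\sum\theta_j}.$$

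We may therefore assume that every chart is defined on an open orthant. Charts that are not dominant have images of measure zero and can be discarded. A dominant chart with $m>d$ has infinite fibers over a nonempty open set, contradicting (2). So each chart has $d$ parameters and gives a finite extension $K\subset K_i=\mathbb R(\theta_1,\dots,\theta_d)$.

**Counting orderings.** The set where (2) fails is semialgebraic and has measure zero, so it lies in a hypersurface. By transfer, (2) holds at the generic point $\bar c$ over the real closure $R$ of any ordering $P$ of $K$.

A solution of $\gamma_i(\bar\theta)=\bar c$ in $R^d$ has algebraically independent coordinates over $\mathbb R$. The solutions therefore correspond to the $K$-embeddings $K_i\to R$, and hence to the orderings of $K_i$ extending $P$.

Now sum (2) over $P\in\mathcal O(\nu)$. We find an odd number of pairs $(i,P')$ such that $P'$ is an ordering of $K_i$, all $\theta_j$ are positive in $P'$, and $P'|_K\in\mathcal O(\nu)$.

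For such a pair, let $\nu'$ be the valuation of $K_i$ whose ring is the convex hull of $\mathbb R$. It extends $\nu$ and has residue field $\mathbb R$. Its value group $\Gamma$ contains that of $\nu$ with finite index, so $\nu'$ is a flag. Sort the pairs by $(i,\nu')$. Some class has odd size, and it consists of all orderings in $\mathcal O(\nu')$ in which the $\theta_j$ are positive. By the Baer–Krull theorem, its size is

$$
\bigl|\operatorname{Hom}\bigl(\Gamma/\langle\nu'(\theta_1),\dots,\nu'(\theta_d)\rangle,\{\pm1\}\bigr)\bigr|.
$$

This number is odd, so the quotient group is finite. Thus $\nu'(\theta_1),\dots,\nu'(\theta_d)$ are linearly independent over $\mathbb Z$.

**Computing the strata.** Distinct monomials in $\bar\theta$ now have distinct values. The value of a polynomial is therefore the least value of its monomials.

Let $\Delta\subset\Gamma$ be a convex subgroup, and let $F/G$ be a unit for the coarsening $\nu'\bmod\Delta$, with $F,G$ polynomials. Divide $F$ and $G$ by the monomial of $G$ of least value. This expresses the residue of $F/G$ rationally through the residues of Laurent monomials with values in $\Delta$. These monomials form a free abelian group. The residues of a basis have linearly independent values in $\Delta$, so they are algebraically independent.

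Hence every stratum of $\nu'$ is purely transcendental over $\mathbb R$. Every coarsening of $\nu$ is the restriction of a coarsening of $\nu'$, and the proposition follows. ∎

### B. A curve of genus one

Define $f_j\in\mathbb Z[X,Y]$ by

$$
\frac1{1-z+Xz^2-Yz^3}=\sum_{j\ge0}f_j(X,Y)z^j. \tag{4}
$$

The recurrence $f_j=f_{j-1}-Xf_{j-2}+Yf_{j-3}$ gives

$$
\begin{aligned}
f_0&=f_1=1,\qquad f_2=1-X,\qquad f_3=1-2X+Y,\\
f_4&=1-3X+X^2+2Y,\\
f_5&=1-4X+3X^2+3Y-2XY,\\
f_6&=1-5X+6X^2-X^3+4Y-6XY+Y^2.
\end{aligned}
$$

**Lemma 1.** *There is a flag $\nu_0$ of $\mathbb R(X,Y)$ with the following properties.*

- *The four orderings in $\mathcal O(\nu_0)$ are given by the four choices of signs of $f_6$ and $Y$.*
- *In each of them, $X,f_0,\dots,f_5$ are positive.*
- *Some stratum of $\nu_0$ does not embed in a purely transcendental extension of $\mathbb R$.*

*Proof.* We have $f_6(0,0)=1$ and $f_6(1/3,0)=-1/27$, so $f_6(X_0,0)=0$ for some $X_0\in(0,1/3)$. At $(X_0,0)$, the polynomials $f_0,\dots,f_5$ are positive, and

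$$\partial f_6/\partial X=-5+12X_0-3X_0^2<0.$$

Thus $f_6$ and $Y$ are local coordinates at this point. Taylor expansion embeds $\mathbb R(X,Y)$ in $\mathbb R((Y))((f_6))$ and defines a flag with the first two properties.

One stratum is the function field of the curve $f_6=0$. Completing the square turns its equation into

$$
(Y+2-3X)^2=(X-1)(X^2+4X-3). \tag{5}
$$

The cubic on the right has distinct roots, so the curve has genus one. There is no nonconstant rational map from an affine space to such a curve. ∎

### C. Characteristic polynomials of Metzler matrices

For an $n\times n$ matrix of trace zero, write

$$
\det(I-zA)=k(z)=1+k_2z^2+\dots+k_nz^n.
$$

We compare two semialgebraic sets of vectors $(k_2,\dots,k_n)$:

- $\mathcal M$ consists of those that come from Metzler matrices of trace zero.
- $\mathcal D$ consists of those for which $k\equiv(1-l)(1-r)\pmod{z^{n+1}}$, where $l,r\ge0$ are polynomials of degree at most $n$ divisible by $z^2$.

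The next lemma uses doubly companion matrices, as in [15].

**Lemma 2.** *Every point of $\mathcal D$ comes from a nonnegative matrix with zero diagonal, with $a_{i+1,i}=1$, and with $a_{ij}=0$ for $i>j+1$. In particular, $\mathcal D\subset\mathcal M$.*

*Proof.* Start with ones on the subdiagonal and zeros elsewhere. For $2\le j\le n$, add $l_j$ to the entry $(1,j)$ and $r_j$ to the entry $(n-j+1,n)$. A cycle must climb one step at a time from its least vertex to its greatest and then return directly. So the cycles are the initial and final intervals of $\{1,\dots,n\}$. An initial and a final interval are disjoint exactly when their lengths sum to at most $n$. Now apply (3). ∎

**Proposition 2.** *Let $n\ge43$. There is a flag $\nu$ of $K=\mathbb R(k_2,\dots,k_n)$ such that*

- *the strata of $\nu_0$ are strata of $\nu$;*
- *an ordering in $\mathcal O(\nu)$ lies in $\mathcal M$ if and only if it lies in $\mathcal D$;*
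- *$\nu$ is odd for $\mathcal M$.*

*Proof.* **1) Coordinates.** Put $T=7$ if $n$ is odd and $T=8$ if $n$ is even. Put $L=(n-T-6)/2$. Then

$$
n=2L+T+6,\qquad T+6<L,\qquad n<3L,\qquad n<2L+2T. \tag{6}
$$

Set $W_a=-k_{L+a}$ for $0\le a<L$, and define

$$
E=W_0+W_2z^2,\qquad O=W_1z+W_3z^3,\qquad g=E-O,\qquad V=\sum_{i=0}^5W_{T+i}z^i.
$$

Define $\varepsilon_j$ and $\xi=\sum_{i=0}^6\xi_iz^i$ by

$$
\begin{aligned}
k_{2L+j}&=(EO)_j-\varepsilon_j &&(0\le j<T),\\
k_{2L+T+j}&=(g\xi+OV)_j &&(0\le j\le6).
\end{aligned} \tag{7}
$$

The second line is a triangular system for the $\xi_i$, with $W_0$ on the diagonal. Finally, put

$$
\zeta_i=V_i-\xi_i\quad(0\le i\le5),\qquad X=\frac{W_0W_2}{W_1^2},\qquad Y=\frac{W_0^2W_3}{W_1^3}.
$$

Arrange the following elements in groups:

| Group | Elements |
|---|---|
| G1 | $-k_2,\dots,-k_{L-1}$, in this order |
| G2 | $W_a$ with $4\le a<T$ or $T+6\le a<L$ |
| G3 | $\varepsilon_1,\varepsilon_3,\varepsilon_5$ |
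| G4 | the other $\varepsilon_j$ |
| G5 | $\xi_6$ |
| G6 | $\xi_0,\dots,\xi_5,\zeta_0,\dots,\zeta_5$ |
| G7 | $W_0,W_1$ |

There are $n-3$ of them. Together with $X$ and $Y$ they generate $K$, so all these elements are algebraically independent. Let $\nu$ be the extension of $\nu_0$ given by

$$
\mathrm{G1}\ll\mathrm{G2}\ll\dots\ll\mathrm{G7}\ll\mathbb R(X,Y),
$$

with any fixed order inside G2–G7. Each $k_j$ is a polynomial in the elements of G1–G6 with coefficients in $\mathbb R(W_0,\dots,W_3)$.

Fix $P\in\mathcal O(\nu)$, with real closure $R$. Consider two conditions:

**(a)** $Y$ and all elements of G1–G4 and G7 are positive.

**(b)** There is $\eta=\sum_{i=0}^5\eta_iz^i\in R[z]$ such that $0\le\eta\le V$ and $(g(\eta-\xi))_j\ge0$ for $0\le j\le6$.

We show that they hold if $P$ lies in $\mathcal M$, and that they imply that $P$ lies in $\mathcal D$.

**2) If $P$ lies in $\mathcal M$, then (a) and (b) hold.** Take a Metzler matrix of trace zero over $R$ that realizes $k$. We use only its weights. They satisfy (3), $\sum_iw_{\{i\}}=0$, and $w_C\ge0$ for $|C|\ge2$. From (3),

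$$
-k_2=\tfrac12\sum_iw_{\{i\}}^2+\sum_{|C|=2}w_C, \tag{8}
$$

and, for $j\ge3$,

$$
-k_j=\sum_{|C|=j}w_C+(\text{signed products of weights of smaller sets}). \tag{9}
$$

By induction on $|C|$, all weights are bounded by elements of $\mathbb R(W_0,\dots,W_3)$. We may therefore send the elements of G1, G2 and G3 to zero in turn, preserving (3) and the conditions on the weights. A coordinate that has not yet been sent to zero is unchanged and nonzero, so it is positive as soon as it is nonnegative.

By (8), $-k_2>0$. Once $k_2,\dots,k_{j-1}$ have been sent to zero, where $j\ge3$, equations (8) and (9) show that all sets of size less than $j$ have weight zero. Then (9) gives $-k_j>0$. So the elements of G1 are positive.

Send all of G1 to zero. From now on, "set" means a set of positive weight. Every set has size at least $L$. By (6), **no three sets are pairwise disjoint**. Say that $C$ has *type* $a$ if $|C|=L+a$. For $a<L$, the total weight of the sets of type $a$ is $W_a$. Hence G2, G7 and $Y$ are positive. Moreover,

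$$
k_{2L+j}\le q_j:=\sum w_Cw_{C'}\qquad(0\le j\le T+6), \tag{10}
$$

where the sum runs over unordered pairs of disjoint sets whose types add up to $j$.

Send G2 to zero. The sets that can now contribute to (10) are of three kinds:

- *even* sets, of type 0 or 2;
- *odd* sets, of type 1 or 3;
- *long* sets, of types $T,\dots,T+5$.

For $j=1,3,5$, dropping the disjointness requirement gives $q_j\le(EO)_j$. By (7) and (10), the elements of G3 are positive.

Send G3 to zero. Then $q_j=(EO)_j$ for $j=1,3,5$, so **every even set is disjoint from every odd set**. Sets of both kinds exist, since $W_0,W_1>0$. As no three sets are pairwise disjoint, any two even sets meet, and so do any two odd sets. Thus $q_j=(EO)_j$ for all $j<T$, and the elements of G4 are positive. This proves (a).

For the same reason, a long set cannot be disjoint from both an even set and an odd set. Any two long sets meet, by (6). Let $\eta_i$ be the total weight of those sets of type $T+i$ that are disjoint from some even set. Then $0\le\eta\le V$, and for $0\le j\le6$,

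$$
q_{T+j}\le\bigl(E\eta+O(V-\eta)\bigr)_j=(g\eta+OV)_j.
$$

Together with (7) and (10), this proves (b).

**3) If (a) and (b) hold, then $P$ lies in $\mathcal D$.** Let $R'\subset R$ be the real closure of $\mathbb R(k_L,\dots,k_n)$. By transfer, we may take $\eta\in R'[z]$. Put $W=\sum_{a<L}W_az^a$ and

$$
r^*=O+z^T\eta,\qquad l^*=W-r^*.
$$

By (a), (b) and the positivity of $X$, we have $r^*\ge0$ and $l^*\ge E+z^T(V-\eta)\ge0$. Hence

$$
l^*r^*\ge EO+z^T(g\eta+OV).
$$

By (7), the numbers $e_j=(l^*r^*)_j-k_{2L+j}$, for $0\le j\le T+6$, are nonnegative. Set

$$
l=z^Ll^*+z^{2L}\sum_je_jz^j,\qquad r=z^Lr^*.
$$

Since $3L>n$,

$$
(1-l)(1-r)\equiv1+k_Lz^L+\dots+k_nz^n\pmod{z^{n+1}}. \tag{11}
$$

Among the real vectors $(k_L,\dots,k_n)$ that satisfy (11) with $l,r\ge0$ divisible by $z^L$, those for which $l_L,\dots,l_n$ can be taken strictly positive are dense. By the density principle, we may replace $l,r$ by such a pair over $R'$.

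Now define $\tilde l$, of degree at most $n$, by $1-\tilde l\equiv k/(1-r)\pmod{z^{n+1}}$. It is divisible by $z^2$. For $2\le j<L$ we have $\tilde l_j=-k_j>0$. For $j\ge L$, the difference $\tilde l_j-l_j$ is infinitesimal over $R'$, so $\tilde l_j>0$. Thus $P$ lies in $\mathcal D$. With Lemma 2, this proves the second assertion.

**4) An odd number of orderings satisfy (a) and (b).** Condition (a) fixes all signs except those of $\xi_6$, of the elements of G6, and of $f_6$. Let $h=1/g$, as a power series in $z$. By (4),

$$
h_j=W_0^{-1}(W_1/W_0)^jf_j(X,Y).
$$

Hence $h_0,\dots,h_5>0$, and $h_6$ has the sign of $f_6$. Substituting $t\equiv g(\eta-\xi)\pmod{z^7}$ turns (b) into the solvability of

$$
\begin{gathered}
t_0,\dots,t_6\ge0,\qquad \sum_{j=0}^6h_{6-j}t_j=-\xi_6,\\
-\xi_i\le(ht)_i\le\zeta_i\qquad(0\le i\le5).
\end{gathered} \tag{12}
$$

Let $K''$ be the field generated over $\mathbb R$ by G6, G7, $X$ and $Y$.

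*Suppose $f_6>0$.* The equation in (12) forces $\xi_6<0$ and makes every $t_j$ infinitesimal over $K''$. The last line then forces all elements of G6 to be positive. Conversely, with these signs, $t_6=-\xi_6/h_0$ and $t_0=\dots=t_5=0$ is a solution. This case contributes exactly one ordering.

*Suppose $f_6<0$.* We claim that (12) is solvable if and only if it is solvable with $\xi_6$ replaced by $0$.

Any solution is bounded over $K''$, because $0\le\eta\le V$. Sending G1–G5 to zero proves one direction.

For the other, take a solution with $0$ in place of $\xi_6$. Increasing $\xi_i$ and $\zeta_i$ makes the inequalities in the last line of (12) strict. By the density principle, there is then a solution over the real closure of $K''$ for which they are already strict. If $\xi_6<0$, add $-\xi_6/h_0$ to $t_6$. If $\xi_6>0$, add $-\xi_6/h_6$ to $t_0$. In both cases the increment is positive and infinitesimal over $K''$, so the result solves (12). This proves the claim.

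Consequently, when $f_6<0$, solvability does not depend on the sign of $\xi_6$. This case contributes an even number of orderings, and the total is odd. ∎

### D. Proof of Theorem 1

Let $n\ge43$, and let $K$ and $\nu$ be as in Proposition 2. By Proposition 1 and Lemma 1, it suffices to extend $\nu$, as in Section III, item 4, to flags that are odd for $\Omega_n^0$ and for $\Omega_{n+1}^1$. By the density principle, we may allow zero rates when showing that an ordering lies in one of these sets.

**Without input.** Write $A=A_0-\tau I$ with $\operatorname{tr}A_0=0$, and let $k(z)=\det(I-zA_0)$. The coefficients of $\chi_A$ and the quantities $\tau,k_2,\dots,k_n$ determine each other polynomially. Take the flag $1/\tau\ll K$.

If one of its orderings lies in $\Omega_n^0$, then $\tau>0$ and its restriction to $K$ lies in $\mathcal M$. Conversely, under these two conditions, choose a Metzler matrix $A_0$ over the real closure of $K$ that realizes $k$. Since $\tau$ is infinitely large over that field, $A_0-\tau I$ has negative column sums, that is, positive leaks. So this flag is odd for $\Omega_n^0$.

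**With input.** Write the matrix of $\Sigma_{n+1}^1$ as

$$
A=\begin{pmatrix}-\delta&\bar a\\ \bar b&A_0-\tau I\end{pmatrix},\qquad\operatorname{tr}A_0=0.
$$

Again let $k(z)=\det(I-zA_0)$, and put $\mu_j=\bar aA_0^j\bar b$. The Schur complement formula gives

$$
\frac{\chi_A(s)}{\chi_{A_1}(s)}=s+\delta-\bar a(sI-A_1)^{-1}\bar b=s+\delta-\sum_{j\ge0}\frac{\mu_j}{(s+\tau)^{j+1}}. \tag{13}
$$

Hence the $2n+1$ coefficients of the IO-equation and the quantities $\delta,\tau,\mu_0,\dots,\mu_{n-1},k_2,\dots,k_n$ determine each other polynomially. Take the flag

$$
1/\delta\ll1/\tau\ll\mu_0\ll\mu_1\ll\dots\ll\mu_{n-1}\ll K.
$$

We claim that one of its orderings lies in $\Omega_{n+1}^1$ if and only if $\delta,\tau,\mu_0,\dots,\mu_{n-1}$ are positive and its restriction to $K$ lies in $\mathcal M$.

Suppose that it lies in $\Omega_{n+1}^1$. The diagonal of $A$ is negative, so $\delta,\tau>0$. The matrix $A_0$ shows that the restriction lies in $\mathcal M$. Since $k_2$ is infinitesimal, (8) shows that $A_0+I$ is nonnegative. Therefore

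$$
0\le\bar a(A_0+I)^j\bar b=\sum_{i\le j}\binom ji\mu_i\qquad(0\le j<n).
$$

The right-hand side has the sign of $\mu_j$, so $\mu_j>0$.

Conversely, suppose that the stated conditions hold. By Proposition 2, the restriction lies in $\mathcal D$. Choose $A_0$ as in Lemma 2, over the real closure $R_K$ of $K$, and put $\bar a=e_n^{\mathsf T}$. The row $\bar aA_0^j$ has entry $1$ in position $n-j$ and zeros before it. The equations $\bar aA_0^j\bar b=\mu_j$, for $0\le j<n$, are therefore triangular, and their solution satisfies

$$
b_{n-j}\in\mu_j+\sum_{i<j}R_K\,\mu_i.
$$

Thus $\bar b$ is positive. All entries of $A_0$, $\bar a$ and $\bar b$ are bounded over $K$, whereas $\delta$ and $\tau$ are infinitely large. So all leaks of $A$ are positive. This proves the claim, and the flag is odd for $\Omega_{n+1}^1$. ∎

**Remark 1.** The proof uses (2) only modulo 2. It also excludes a finite list of charts for which the count in (2) is finite and odd almost everywhere on the feasible set, and finite and even almost everywhere off it.

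## V. Explaining the result using examples

### A. A model with a canonical family

For $\Sigma_2^0$, the matrix $A$ has two distinct negative eigenvalues. Every diagonal matrix with negative entries is a limit of complete compartmental matrices. Hence the single chart

$$
(\theta_1,\theta_2)\mapsto(s+\theta_1)(s+\theta_2),\qquad0<\theta_1<\theta_2,
$$

is a canonical family. This map is two-to-one over $\mathbb C$. Definition 2 thus permits the usual practice of removing an ambiguity by ordering the parameters, and Theorem 1 shows that this practice is not enough in general.

### B. Each requirement matters

The obstruction disappears if any one of the following is dropped.

- *Identifiability.* The original rates parametrize the feasible set by an orthant.
- *Exclusion of infeasible behaviors.* A companion form with unrestricted coefficients is globally identifiable.
- *Linearity of the constraints.* The same companion form can be restricted to the feasible set, which is semialgebraic.
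- *Rationality.* Every semialgebraic set is a finite disjoint union of bijective images of open cubes under analytic algebraic maps [12, Section 2.9].

### C. Sparse models

The necessary conditions in Section IV-D hold for every graph, and the matrices constructed there use only a few edges. Theorem 1 therefore remains true for any model with all leaks whose graph contains those edges. Without input, they are the $3n-4$ edges of Lemma 2. With input, one adds an edge from the measured compartment to each other compartment, and one edge back from the last compartment.

## VI. Phase-type distributions and nonnegative matrices

A phase-type distribution of order $n$, without mass at zero, has Laplace transform

$$
\frac{N(s)}{Q(s)}=\bar a(sI-S)^{-1}\bar b,\qquad Q=\chi_S.
$$

Here $S$ is an $n\times n$ Metzler Hurwitz matrix, $\bar a=-\mathbf 1^{\mathsf T}S\ge0$, and $\bar b$ is a probability vector. Since $Q$ is monic, $\deg N<n$ and $N(0)=Q(0)$, the pairs $(N,Q)$ form a set $\mathrm{PH}_n\subset\mathbb R^{2n-1}$.

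**Corollary 1.** *For $n\ge43$, the set $\mathrm{PH}_n$ has no canonical family.*

*Proof.* Consider the birational map

$$
\Phi(N,Q,\ell,\rho)=\bigl((s+\ell+\rho)Q-\rho N,\ Q\bigr).
$$

We show that

$$
\Omega_{n+1}^1\subset\Phi(\mathrm{PH}_n\times\mathbb R_{>0}^2)\subset\overline{\Omega_{n+1}^1}. \tag{14}
$$

The second inclusion follows from (13), applied to $\begin{pmatrix}-\ell-\rho&\bar a\\ \rho\bar b&S\end{pmatrix}$, whose rates and leaks are nonnegative.

For the first, let $A=\begin{pmatrix}-\delta&\bar a\\ \bar b&S\end{pmatrix}$ be a complete compartmental matrix. Put $\bar\omega=-\bar aS^{-1}>0$, $D=\operatorname{diag}(\bar\omega)$ and $\rho=\bar\omega\bar b$. Then $(DSD^{-1},\ \bar aD^{-1},\ D\bar b/\rho)$ is a phase-type representation. Also $\ell=\delta-\rho=\chi_A(0)/\chi_S(0)$ is positive, because $A$ and $S$ are Hurwitz. This proves (14).

Multiplying the charts of a canonical family for $\mathrm{PH}_n$ by $\mathbb R_{>0}^2$ and composing with $\Phi$ would give one for $\Omega_{n+1}^1$, contradicting Theorem 1. ∎

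**Corollary 2.** *For $n\ge43$, the set of characteristic polynomials of nonnegative $n\times n$ matrices has no canonical family.*

*Proof.* Write $A=A_0+\sigma I$ with $\operatorname{tr}A_0=0$, and take the flag $\sigma\ll K$. If $A$ is nonnegative, then $\sigma>0$ and the ordering of $K$ lies in $\mathcal M$. Conversely, under these conditions, Proposition 2 and Lemma 2 provide a nonnegative $A_0$, and then $A$ is nonnegative. So the flag is odd, and Proposition 1 and Lemma 1 apply. ∎

## VII. Conclusion and future work

For the complete compartmental models in Theorem 1, a globally identifiable reparametrization with exactly the feasible behaviors must use nonlinear constraints or non-rational formulas, even if it is split into finitely many cases. The obstruction is the curve (5), which appears as an iterated boundary of the feasible set.

We have not tried to minimize the bounds 43 and 44, and it would be useful to know the first size at which canonical families fail. The parity argument also says nothing about charts that may overlap arbitrarily. It therefore leaves open whether these feasible sets can be covered exactly by finitely many rational charts that are only locally identifiable.
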